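\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\A{\mathbb{A}}
\def\R{\mathbb{R}}
\def\T{T^\epsilon_k}
\def\U{U^\epsilon}
\def\W{W^\epsilon}

\begin{document}
\sloppy

\title{Guesswork on the typical set from the law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a secret word has i.i.d.\ letters from a finite alphabet
and is known to lie in the typical set of a fixed width. Christiansen,
Duffy, du Pin Calmon and M\'edard used the method of types to find the
growth rates of the moments of its Guesswork, and compared them with
those of a uniformly chosen typical word. We give a short proof of
their theorem in which the only limit theorem of probability is the
weak law of large numbers. Conditioning on the typical set clips one
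monotone function to an interval, and the growth rates are integrals
of the clipped function. Their existence and smoothness follow
together. So does the fact that, unless the letters are equiprobable,
the uniform approximation overstates the exponent of every positive
moment.
\end{abstract}

\section{Introduction}

Suppose that an attacker tests candidates for a secret word one at a
time. If the word is known to be typical, the Asymptotic Equipartition
Property suggests treating all candidates as equally likely.
Christiansen, Duffy, du Pin Calmon and M\'edard \cite{CDCM} showed
that, for i.i.d.\ letters, this can overstate the attacker's expected
work by an exponential factor. They computed the scaled cumulant
generating functions of the logarithm of the Guesswork for the
conditioned source and for its uniform approximation, and checked the
regularity that yields a Large Deviation Principle (LDP). Their proof
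bounds moments by type classes, applies Stirling's formula, solves a
constrained optimization problem, rounds each optimizer to a sequence
of typical types, and differentiates the optimizer.

Here we dispense with those steps by following a single quantity, the
mean information per letter of a typical word under an exponential
tilt. It is monotone in the tilt, and it cannot leave the interval
that defines the typical set. While the unconditioned mean is inside
that interval, the law of large numbers says that the two means agree
in the limit. Once the unconditioned mean has left, monotonicity pins
the conditioned one to an endpoint. One integration then gives the
specific R\'enyi entropies, and a bound on the harmonic sum converts
them to moments of Guesswork. The argument covers every finite
alphabet and every width $\epsilon>0$.

\section{Typical words and their Guesswork}

Let $W_k$ be a word of $k$ i.i.d.\ letters from $\A=\{0,\ldots,m-1\}$
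with law $p$. Letters of probability zero occur in no typical word, so
we discard them, and we assume throughout that $m\geq2$ and every
$p_a>0$. Logarithms are natural. For a probability vector $l$ write
$h(l)=-\sum_a l_a\log l_a$ and $D(l\|p)=\sum_a l_a\log(l_a/p_a)$, and
put $H=h(p)$. Fix $\epsilon>0$ and define
\begin{align*}
Y_k(w)&:=-k^{-1}\log P(W_k=w),\qquad I:=[H-\epsilon,H+\epsilon],\\
\T&:=\{w\in\A^k:Y_k(w)\in I\}.
\end{align*}
As $P(W_k\in\T)\to1$, the typical set $\T$ is non-empty for large $k$,
and only such $k$ are considered. Let $\W_k$ be $W_k$ conditioned to
lie in $\T$, and let $\U_k$ be uniform on $\T$.

The Guesswork $G(X_k)$ of a random word $X_k$ is its position when
words are listed in decreasing order of their probability under $X_k$,
with ties broken arbitrarily \cite{Massey}. When the limits exist, set
\begin{align*}
\Lambda_X(\alpha)&:=\lim_{k\to\infty}\frac1k\log E(G(X_k)^\alpha),\\
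R_X(t)&:=\lim_{k\to\infty}\frac{1}{k(1-t)}\log\sum_w P(X_k=w)^t,\\
g_X&:=\lim_{k\to\infty}\frac1k\log P(G(X_k)=1).
\end{align*}
Arikan \cite{Arikan} related the positive moments of Guesswork to
R\'enyi entropy, and the asymptotic relation was carried to wider
classes of sources in \cite{MS,PS,HS}. Christiansen and Duffy
\cite{CD} derived an LDP for $\{k^{-1}\log G(X_k)\}$ from two
hypotheses.
\begin{itemize}
\item \emph{Assumption 1:} On $(-1,\infty)$, $\Lambda_X$ exists, is
continuously differentiable and satisfies
$\Lambda_X(\alpha)=\alpha R_X(1/(1+\alpha))$, the right side being
read as $0$ at $\alpha=0$.
\item \emph{Assumption 2:} $g_X$ exists and is finite.
\end{itemize}
The main theorem of \cite{CDCM}, stated there as Lemmas 1 and 2, is
that $\{\U_k\}$ and $\{\W_k\}$ satisfy both, with explicit $\Lambda$
and $g$.

For unconditioned i.i.d.\ words, the large deviations of Guesswork
have since been rederived using tilted typical sets \cite{BCCDM} and
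by counting types \cite{GMT}. Another route to the moments is that of
Hanawal and Sundaresan \cite{HS}, which starts from an LDP for the
information per letter. Applied to $\W_k$, it would call for
Cram\'er's theorem, Varadhan's lemma and a constrained Legendre
transform. We need none of these to verify the two assumptions.

Our ingredients have precedents. Exponential tilting is classical
\cite{DZ}, and is the main tool of \cite{BCCDM}. Using convexity and a
bound on the slope to continue a free energy linearly is the standard
treatment of the frozen phase of the random energy model, see e.g.\
\cite{GS}. Lemma \ref{lem:list} is, up to constants, Arikan's
inequality \cite{Arikan}, extended to orders in $(-1,0)$ in
\cite{KSTK}; we prove it by the usual comparison with a weak $\ell^t$
quasi-norm. The contribution here is to combine these so that the
boundary of the typical set never has to be analysed.

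\section{Statement of main results}

For $t\geq0$ define
\begin{align*}
\psi(t)&:=\log\sum_a p_a^t,\qquad q_a(t):=p_a^te^{-\psi(t)},\\
\mu(t)&:=-\psi'(t)=-\sum_a q_a(t)\log p_a.
\end{align*}
The derivative $\mu'(t)$ is minus the variance of $\log p_a$ under
$q(t)$. Hence $\mu$ is continuous and non-increasing, and is strictly
decreasing unless $p$ is uniform. Also $\mu(1)=H$, and
$\mu(t)\to-\log\max_ap_a$ as $t\to\infty$. Let $\bar\mu(t)$ be the
point of $I$ nearest to $\mu(t)$, and set
\begin{align}
\label{eq:F}
F(t):=\int_t^1\bar\mu(u)\,du,\qquad \sigma:=F(0).
\end{align}
As in \cite{CDCM}, let $l^-$ and $l^+$ maximize $h(l)$ subject to
$h(l)+D(l\|p)$ being $H+\epsilon$ and $H-\epsilon$, respectively. The
proof shows that each exists and is unique whenever it is used below.
All proofs are in the Appendix.

\begin{theorem}
\label{thm:one}
Both $\{\U_k\}$ and $\{\W_k\}$ satisfy Assumption 1. For $\alpha>-1$
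and $t=1/(1+\alpha)$,
\begin{align}
\label{eq:int}
\Lambda_{\U}(\alpha)=\alpha\sigma,\qquad
\Lambda_{\W}(\alpha)=(1+\alpha)F(t).
\end{align}
Explicitly, $\sigma=\lim_k k^{-1}\log|\T|$ equals $h(l^-)$ if
$\mu(0)\geq H+\epsilon$ and $\log m$ otherwise, while
\begin{align*}
\Lambda_{\W}(\alpha)=\alpha h(l^*)-D(l^*\|p),\qquad
\Lambda_{\W}'(\alpha)=h(l^*),
\end{align*}
where
\begin{align}
\label{eq:lstar}
l^*=\begin{cases}
l^+&\text{if }\mu(t)\leq H-\epsilon,\\
q(t)&\text{if }H-\epsilon<\mu(t)<H+\epsilon,\\
l^-&\text{if }\mu(t)\geq H+\epsilon.
\end{cases}
\end{align}
\end{theorem}

\begin{theorem}
\label{thm:two}
Both sources satisfy Assumption 2, with
\begin{align*}
g_{\U}=-\sigma,\qquad
g_{\W}=\min\Big(-H+\epsilon,\ \log\max_ap_a\Big).
\end{align*}
\end{theorem}

These are Lemmas 1 and 2 of \cite{CDCM}, with two corrections to its
arXiv text. First, the thresholds in its equation (13) are misprinted.
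Its $\eta(\alpha)$ is our $\mu(t)$, and the correct thresholds are
those in \eqref{eq:lstar}. Second, it replaces $h(l^-)$ by $\log m$ as
soon as $H+\epsilon$ exceeds $\log m$. The change actually occurs at
$\mu(0)=-m^{-1}\sum_a\log p_a\geq\log m$. Under the standing
assumption of \cite{CDCM} that $H+\epsilon\leq\log m$, we therefore
have $\sigma=h(l^-)$, as stated there.

The comparison of the two sources, worked out in \cite{CDCM} for two
letters and $\alpha=1$, can be read from \eqref{eq:int} in general.

\begin{corollary}
\label{cor:gap}
If $p$ is not uniform, then
$\Lambda_{\W}(\alpha)<\Lambda_{\U}(\alpha)$ for all $\alpha>0$. In
particular, $E(G(\W_k))/E(G(\U_k))$ decays exponentially in $k$.
\end{corollary}

If $p$ is uniform, the two sources coincide. The remaining conclusions
of \cite{CDCM} are obtained there by quoting \cite{CD}. We include a
direct derivation so that this note does not depend on that result.
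Write $\Lambda_X^*(x):=\sup_{\alpha\in\R}\{\alpha x-\Lambda_X(\alpha)\}$.

\begin{corollary}
\label{cor:ldp}
Let $X$ be $\U$ or $\W$. Then $\Lambda_X(\alpha)=g_X$ for
$\alpha\leq-1$, and the following hold.
\begin{enumerate}
\item $k^{-1}E(\log G(X_k))\to\Lambda_X'(0)$, which is $\sigma$ for
$\U$ and $H$ for $\W$.
\item If $n_k$ are positive integers with
$k^{-1}\log n_k\to x\in[0,\sigma)$, then
\begin{align*}
\lim_{k\to\infty}\frac1k\log P(G(X_k)=n_k)=-x-\Lambda_X^*(x).
\end{align*}
\item $\{k^{-1}\log G(X_k)\}$ satisfies an LDP with rate function
$\Lambda_X^*$, which is infinite outside $[0,\sigma]$.
\end{enumerate}
\end{corollary}

Part 2 is a precise form of the approximation
$P(G(X_k)=n)\approx n^{-1}\exp(-k\Lambda_X^*(k^{-1}\log n))$ used in
\cite{CDCM}.

\section{Example}

Take two letters with $p_0>p_1$. The constraints alone then determine
$l^\pm$, when they exist:
\begin{align*}
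l^\pm_0=p_0\pm\frac{\epsilon}{\log(p_0/p_1)}.
\end{align*}
By Theorem \ref{thm:one}, the uniform approximation overstates the
growth rate of the expected Guesswork by
\begin{align*}
\begin{cases}
D(l^-\|p)&\text{if }\mu(1/2)\geq H+\epsilon,\\
\sigma-2\log(\sqrt{p_0}+\sqrt{p_1})&\text{otherwise.}
\end{cases}
\end{align*}
For $p=(0.8,0.2)$ we have $H\approx0.500$, $\mu(1/2)\approx0.685$ and
$\mu(0)\approx0.916$. With $\epsilon=0.1$, the case plotted in
\cite{CDCM}, the first line applies. Here $l^-_0\approx0.728$,
$\Lambda_{\U}(1)\approx0.585$ and $\Lambda_{\W}(1)\approx0.570$.

With $\epsilon=0.3$, the same source shows that the second correction
is needed. Although $H+\epsilon>\log2$, more than $58\%$ of the letters
of every typical word are zeros. Accordingly,
$\sigma=h(l^-)\approx0.679$ is less than $\log2\approx0.693$.

\section{Conclusion}

For i.i.d.\ letters, conditioning on the typical set replaces $\mu$ by
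its clipped version $\bar\mu$. The growth rate of the expected
Guesswork is the average of $\bar\mu$ over $[1/2,1]$ for the
conditioned source, and its average over $[0,1]$ for the uniform
approximation. The gap found in \cite{CDCM} is the difference between
these two averages of a non-increasing function.

\appendix

The first lemma contains all of the probability needed for the two
theorems. For $t\geq0$ put
\begin{align*}
F_k(t):=\frac1k\log\sum_{w\in\T}P(W_k=w)^t,\qquad \mu_k:=-F_k'.
\end{align*}

\begin{lemma}
\label{lem:clip}
For every $t\geq0$, $\mu_k(t)\to\bar\mu(t)$ and $F_k(t)\to F(t)$.
\end{lemma}

\begin{IEEEproof}
Let $P_t$ be the law of $k$ i.i.d.\ letters drawn from $q(t)$, so that
$P_t(w)$ is proportional to $e^{-ktY_k(w)}$. Differentiating $F_k$
gives
\begin{align*}
\mu_k(t)=E_t(Y_k\mid\T),\qquad
\mu_k'(t)=-k\,\mathrm{Var}_t(Y_k\mid\T).
\end{align*}
Thus $\mu_k$ is non-increasing and takes its values in $I$.

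Under $P_t$, $Y_k$ is an average of $k$ bounded i.i.d.\ variables with
mean $\mu(t)$. If $\mu(t)$ is in the interior of $I$, the weak law of
large numbers gives $P_t(\T)\to1$. Since $Y_k$ is bounded uniformly in
$k$, it follows that $\mu_k(t)\to\mu(t)$.

If $\mu(t)\geq H+\epsilon$, then each $y\in(H,H+\epsilon)$ equals
$\mu(u)$ for some $u\in(t,1)$, and
\begin{align*}
H+\epsilon\geq\mu_k(t)\geq\mu_k(u)\to y.
\end{align*}
Hence $\mu_k(t)\to H+\epsilon$. If $\mu(t)\leq H-\epsilon$, the same
argument with $u\in(1,t)$ and the inequalities reversed gives
$\mu_k(t)\to H-\epsilon$.

Finally, $F_k(1)=k^{-1}\log P_1(\T)\to0$, so
$F_k(t)=F_k(1)+\int_t^1\mu_k(u)\,du\to F(t)$ by bounded convergence.
\end{IEEEproof}

The second lemma compares moments and power sums with the same maximum.

\begin{lemma}
\label{lem:list}
Let $\pi_1\geq\cdots\geq\pi_N>0$, $\alpha>-1$ and $t=1/(1+\alpha)$.
With $M:=\max_nn^{1+\alpha}\pi_n$ and $L:=1+\log N$,
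\begin{align*}
\frac{M}{2+\alpha}\leq\sum_nn^\alpha\pi_n\leq LM,\qquad
M^t\leq\sum_n\pi_n^t\leq LM^t.
\end{align*}
\end{lemma}

\begin{IEEEproof}
For the upper bounds, sum $n^\alpha\pi_n\leq M/n$ and
$\pi_n^t\leq M^t/n$. For the lower bounds, let $r$ attain $M$ and keep
only the terms with $n\leq r$, for which $\pi_n\geq\pi_r$. Then use
$r\pi_r^t=M^t$ and
\begin{align*}
\sum_{n\leq r}n^\alpha\geq\frac1r\sum_{n\leq r}n^{1+\alpha}
\geq\frac1r\int_0^rx^{1+\alpha}dx=\frac{r^{1+\alpha}}{2+\alpha}.
\end{align*}
\end{IEEEproof}

From now on $X$ is $\U$ or $\W$, $\pi_n=P(G(X_k)=n)$ and
$N=|\T|\leq m^k$, so that $k^{-1}\log L\to0$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:one}]

\emph{\underline{Step 1: Assumption 1.}}
By Lemma \ref{lem:list},
\begin{align*}
\frac1k\log E(G(X_k)^\alpha)=\frac{1+\alpha}{k}\log\sum_n\pi_n^t+o(1).
\end{align*}
The quantity $k^{-1}\log\sum_n\pi_n^t$ equals $(1-t)F_k(0)$ for $\U$
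and $F_k(t)-tF_k(1)$ for $\W$. By Lemma \ref{lem:clip}, these converge
to $(1-t)\sigma$ and $F(t)$. Since $(1+\alpha)(1-t)=\alpha$, this
proves both $\Lambda_X(\alpha)=\alpha R_X(t)$ and \eqref{eq:int}. The
derivatives
\begin{align}
\label{eq:deriv}
\Lambda_{\U}'(\alpha)=\sigma,\qquad
\Lambda_{\W}'(\alpha)=F(t)+t\bar\mu(t)
\end{align}
are continuous because $\bar\mu$ is. Also
$k^{-1}\log|\T|=F_k(0)\to\sigma$.

\emph{\underline{Step 2: The explicit formulae.}}
Write $c(l):=h(l)+D(l\|p)=-\sum_al_a\log p_a$, so that
$c(q(s))=\mu(s)$. By the definition of $q(s)$,
\begin{align*}
h(l)=\psi(s)+s\,c(l)-D(l\|q(s)).
\end{align*}
Thus $h(q(s))=\psi(s)+s\mu(s)$, and $q(s)$ is the unique maximizer of
$h(l)$ subject to $c(l)=\mu(s)$.

Given $t\geq0$, take $s=t$ if $\mu(t)\in I$, and otherwise take $s$
between $1$ and $t$ with $\mu(s)=\bar\mu(t)$. By the previous
paragraph, $q(s)$ is the vector $l^*$ in \eqref{eq:lstar}. Now
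$\bar\mu=-\psi'$ between $1$ and $s$, $\bar\mu=\mu(s)$ between $s$ and
$t$, and $\psi(1)=0$. Therefore
\begin{align*}
F(t)=\psi(s)+(s-t)\mu(s)=h(l^*)-t\,c(l^*).
\end{align*}
Substituting this and $\bar\mu(t)=c(l^*)$ in \eqref{eq:int} and
\eqref{eq:deriv} gives the formulae for $\Lambda_{\W}$ and
$\Lambda_{\W}'$. Setting $t=0$ gives the formula for $\sigma$, because
$\mu(0)\geq H$ and $q(0)$ is uniform.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:two}]
For $\U$, $k^{-1}\log\pi_1=-F_k(0)\to-\sigma$. For $\W$,
$k^{-1}\log\pi_1=-\min_{\T}Y_k-F_k(1)$, and $F_k(1)\to0$. A minimum is
at most a mean, so for every $t\geq0$,
\begin{align*}
\max\Big(H-\epsilon,-\log\max_ap_a\Big)\leq\min_{\T}Y_k\leq\mu_k(t).
\end{align*}
As $k\to\infty$ the right side tends to $\bar\mu(t)$, and as
$t\to\infty$ this tends to the left side.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:gap}]
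For $\alpha>0$ we have $0<t<1$. By \eqref{eq:int},
$\Lambda_{\W}(\alpha)/\alpha=F(t)/(1-t)$ is the average of $\bar\mu$
over $[t,1]$, and $\Lambda_{\U}(\alpha)/\alpha$ is its average over
$[0,1]$. The first is strictly smaller, because $\bar\mu$ is
non-increasing and, being equal to $\mu$ near $1$, is strictly
decreasing there.
\end{IEEEproof}

This completes the proof of the main theorem of \cite{CDCM} and of the
comparison between the sources. What follows replaces the appeal to
\cite{CD}. Like \cite{CD}, it relies on the monotonicity of $\pi_n$.

\begin{IEEEproof}[Proof of Corollary \ref{cor:ldp}]
We drop the subscript $X$. For $\alpha\leq-1$,
$\pi_1\leq E(G^\alpha)\leq L\pi_1$, so $\Lambda(\alpha)=g$. Thus
$\Lambda$ is finite on $\R$. As a limit of non-decreasing convex
functions, it is non-decreasing, convex and hence continuous. By
\eqref{eq:deriv}, $\Lambda'(\alpha)\to\sigma$ as $\alpha\to\infty$.
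Consequently $\Lambda^*=\infty$ outside $[0,\sigma]$, and
$\Lambda^*(0)=-g$.

\emph{\underline{Part 1.}}
For $\delta>0$, Jensen's inequality gives
\begin{align*}
-\delta^{-1}\log E(G^{-\delta})\leq E(\log G)
\leq\delta^{-1}\log E(G^\delta).
\end{align*}
Divide by $k$, let $k\to\infty$ and then $\delta\downarrow0$. The
values of $\Lambda'(0)$ come from \eqref{eq:deriv}.

\emph{\underline{Part 2.}}
Set $\lambda_k(\alpha):=k^{-1}\log\max_nn^{1+\alpha}\pi_n$. This
converges to $\Lambda(\alpha)$, by Lemma \ref{lem:list} if $\alpha>-1$,
and because the maximum is $\pi_1$ otherwise. Hence
\begin{align*}
\limsup_k\frac1k\log\pi_{n_k}
&\leq\inf_\alpha\{\Lambda(\alpha)-(1+\alpha)x\}\\
&=-x-\Lambda^*(x).
\end{align*}
Conversely, as $x<\sigma$, there are $\alpha>-1$ with
$\Lambda'(\alpha)>x$. Fix one, and let $r_k$ attain the maximum in
$\lambda_k(\alpha)$. For every $\delta\in\R$,
\begin{align*}
\lambda_k(\alpha+\delta)\geq\lambda_k(\alpha)+\delta k^{-1}\log r_k.
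\end{align*}
Every limit point of the bounded sequence $k^{-1}\log r_k$ is
therefore a subgradient of $\Lambda$ at $\alpha$, and so equals
$\Lambda'(\alpha)$. Thus $n_k\leq r_k$ and $\pi_{n_k}\geq\pi_{r_k}$
for large $k$, which gives
\begin{align*}
\liminf_k\frac1k\log\pi_{n_k}
\geq\Lambda(\alpha)-(1+\alpha)\Lambda'(\alpha).
\end{align*}
Let $\alpha$ decrease to the infimum $\alpha_0$ of its allowed values.
Either $\alpha_0=-1$ or $\Lambda'(\alpha_0)=x$. In both cases, as
$\Lambda'$ is bounded and continuous on $(-1,\infty)$, the right side
tends to $\Lambda(\alpha_0)-(1+\alpha_0)x\geq-x-\Lambda^*(x)$.

\emph{\underline{Part 3.}}
When $\Lambda$ exists and is finite on $\R$, Chernoff's bound gives
the large deviation upper bound for closed sets with rate $\Lambda^*$
\cite[Theorem 2.3.6(a)]{DZ}. For the lower bound, let $O$ be open,
take $x\in O\cap[0,\sigma)$ and put $n_k=\lceil e^{kx}\rceil$. For
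large $k$,
\begin{align*}
P(k^{-1}\log G\in O)\geq P(n_k<G\leq2n_k)\geq n_k\pi_{2n_k},
\end{align*}
and by part 2 the last term has exponential rate $-\Lambda^*(x)$. If
$\sigma\in O$, note that $\sigma\geq H>0$ and let $x\uparrow\sigma$.
Convexity and $\Lambda^*(0)<\infty$ give
$\limsup_{x\uparrow\sigma}\Lambda^*(x)\leq\Lambda^*(\sigma)$, so the
lower bound holds at $\sigma$ as well.
\end{IEEEproof}

\begin{thebibliography}{12}

\bibitem{CDCM}
M.~M. Christiansen, K.~R. Duffy, F.~du~Pin Calmon and M.~M\'edard,
``Brute force searching, the typical set and Guesswork,'' in
\emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013; arXiv:1301.6356.

\bibitem{Massey}
J.~L. Massey, ``Guessing and entropy,'' in \emph{Proc. IEEE Int. Symp.
Inf. Theory}, 1994, p.~204.

\bibitem{Arikan}
E.~Arikan, ``An inequality on guessing and its application to
sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1,
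pp.~99--105, 1996.

\bibitem{MS}
D.~Malone and W.~G. Sullivan, ``Guesswork and entropy,'' \emph{IEEE
Trans. Inf. Theory}, vol.~50, no.~3, pp.~525--526, 2004.

\bibitem{PS}
C.-E. Pfister and W.~G. Sullivan, ``R\'enyi entropy, guesswork moments,
and large deviations,'' \emph{IEEE Trans. Inf. Theory}, vol.~50,
no.~11, pp.~2794--2800, 2004.

\bibitem{HS}
M.~K. Hanawal and R.~Sundaresan, ``Guessing revisited: A large
deviations approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1,
pp.~70--78, 2011.

\bibitem{CD}
M.~M. Christiansen and K.~R. Duffy, ``Guesswork, large deviations, and
Shannon entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~2,
pp.~796--802, 2013.

\bibitem{BCCDM}
A.~Beirami, R.~Calderbank, M.~M. Christiansen, K.~R. Duffy and
M.~M\'edard, ``A characterization of guesswork on swiftly tilting
curves,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~5,
pp.~2850--2871, 2019.

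\bibitem{GMT}
A.~Girish, A.~P. Motter and E.~Telatar, ``Tail exponents of conditional
guesswork via the method of types,'' arXiv:2608.17949, 2026.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and
Applications}, 2nd~ed. Springer, 1998.

\bibitem{GS}
C.~Giardin\`a and S.~Starr, ``Variational bounds for the generalized
random energy model,'' \emph{J. Stat. Phys.}, vol.~127, no.~1, 2007.

\bibitem{KSTK}
M.~Ashok Kumar, A.~Sunny, A.~Thakre and A.~Kumar, ``A unified framework
for problems on guessing, source coding and task partitioning,''
arXiv:1907.06889, 2019.

\end{thebibliography}

\end{document}
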